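# Iterative Tikhonov Methods for Monotone Stochastic Variational Inequalities Without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a solvable Cartesian stochastic variational inequality with $N$ users, a monotone Lipschitz map, and unbiased noise whose variance grows at most quadratically. Existing analyses of the iterative Tikhonov method have the users update in lockstep with nearly equal steplengths. Here each user counts only its own updates, and an adaptive adversary chooses the update order and the delays. Idle times and delays may grow at an unknown subpolynomial rate.

Let user $i$ apply the steplength $n^{-a_i}$, with $a_i\in(1/2,1)$, and the regularization $1/\ln(n+2)$ at its $n$th update. We prove that the method converges almost surely to the least-norm solution, for all such problems and schedules, *if and only if the exponents $a_i$ are pairwise distinct*. The users may therefore draw them independently at random. With regularization $n^{-b}$, bounded idle times and delays, and $N\ge2$, the best residual exponent that these steplengths can guarantee lies between $1/(8N+12)$ and $1/(4N-4)$.

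Any bound on the asynchrony that is known in advance can be accommodated by skipping updates. Without a bound, no method based only on each user's own noisy feedback converges on all monotone problems.

## I. Introduction

Given closed convex sets $K_1,\dots,K_N$ and a monotone map $F=(F_1,\dots,F_N)$ on $K=\prod_iK_i$, we seek $x\in K$ such that

$$\langle F_i(x),v-x_i\rangle\ge0\qquad\text{for all }v\in K_i,\quad i=1,\dots,N. \tag{1}$$

User $i$ controls $x_i$ and observes noisy values of $F_i$. Two standard models lead to (1).

*a) Multiuser stochastic optimization:* $F$ is the gradient of a convex expected cost.

*b) Monotone stochastic Nash games:* $F_i$ is the partial gradient of the expected cost of player $i$. This class includes convex-concave zero-sum games, in which gradient play can circle an equilibrium forever.

Koshal, Nedić and Shanbhag [1] proposed a stochastic iterative Tikhonov method for (1) that uses one sample and one projection per step. Their main result [1, Props. 1 and 2] states that the iterates almost surely track the regularized solutions and converge to the least-norm solution. Two forms of coordination are required. All users update at every iteration with current information, and their steplengths $\alpha_{k,i}$ and regularization parameters $\varepsilon_{k,i}$ satisfy

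$$\alpha_{k,\max}-\alpha_{k,\min}=o(\alpha_{k,\min}\varepsilon_{k,\min}).$$

Later work retains the common clock. Iusem, Jofré and Thompson [2] allow sampled constraints under the condition $\sum_k(\alpha_{k,\max}-\alpha_{k,\min})^2/(\alpha_{k,\min}\varepsilon_{k,\min})<\infty$. Lei, Shanbhag and Chen [3] treat networked aggregative games, and Tatarenko and Hacker [4] treat nonlinear coupling constraints. With common parameters, Kim and Alacaoglu [5] obtain an expected last-iterate residual of $O(k^{-1/4})$.

Asynchronous methods usually need structure beyond monotonicity. The classical theory uses a potential function, order preservation or a maximum-norm contraction [6], [7]. Stochastic approximation with local clocks uses asymptotically balanced steplengths [8], or assumes stability under varying relative speeds [9]. Operator-splitting methods use random activation with known probabilities [10] or a coordinating step [11]. We know of no earlier convergence result for merely monotone problems with private clocks, an adversarial schedule and no coordinator.

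We obtain the following results for solvable monotone Lipschitz problems with the noise of Assumption 1.

1) *Convergence without a common clock.* The update rule of [1], run on private counters, still tracks the regularized solutions when idle times and delays are subpolynomial, the steplength exponents in $(1/2,1)$ are distinct, and the regularization decays slowly enough (Proposition 1). Logarithmic regularization gives the least-norm solution. A small power gives a polynomial almost-sure residual rate (Corollary 1).

2) *The limit of asynchrony.* Every known bound on idle times and delays can be handled, but no method handles all bounds at once (Propositions 3 and 4).

3) *Sharpness for power-law steplengths.* Equal exponents can cause divergence even without noise or delay, and with every user updating in every second iteration. Distinct exponents are thus necessary, and the best residual exponent in the power-law family is of order $1/N$ (Proposition 5 and Corollary 2).

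By item 3), the full parameter range of [1] cannot survive the loss of the common clock. Our rate is slower than the synchronous rate of [5], but it holds under a much weaker model of computation.

Separating time scales is an old idea. It appears in the matrix stabilization theorem of Fisher and Fuller [12] and in Borkar's two-time-scale analysis [13]. Leslie and Collins [14], [15] introduced player-specific learning rates in finite games, including exponents chosen at random. Our analysis must also handle adversarial relative speeds, a vanishing monotonicity modulus, and projections on possibly unbounded sets. It uses a Lyapunov function built from nested partial equilibria of a smoothed trajectory. One step is a discrete analogue of the energy estimate for subgradient flows [16].

Section II gives the model and Section III proves convergence. Section IV treats arbitrarily slow schedules, Section V studies a bilinear game, and Section VI concludes.

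Norms are Euclidean, and $\Pi_X$ is the projection onto $X$. We write $\mathrm{SOL}(K,F)$ for the solution set of (1) and $x^*$ for its least-norm element. The natural residual is $\operatorname{res}(x)=\|x-\Pi_K[x-F(x)]\|$. The letter $C$ denotes a deterministic constant that may change between lines. In bounds of the form $t^{c+o(1)}$, the $o(1)$ is deterministic.

## II. Problem Description

The iterations $k=0,1,\dots$ order the events in the system. The users cannot read $k$. At iteration $k$, a set $I_k$ of users is active, and the feedback of user $i$ is evaluated at a possibly outdated profile $\hat x^{k,i}$. We set

$$\hat x^{k,i}_j=x_j^{\tau_{ij}(k)},\quad 0\le\tau_{ij}(k)\le k,\qquad n_i(k)=1+\#\{l<k:i\in I_l\}.$$

User $i$ has private sequences $\alpha_i(n),\varepsilon_i(n)\in(0,1]$. Write $\varepsilon_{k,i}=\varepsilon_i(n_i(k))$. Put $\gamma_{k,i}=\alpha_i(n_i(k))$ if $i\in I_k$, and $\gamma_{k,i}=0$ otherwise. The method is

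$$x_i^{k+1}=\Pi_{K_i}\big[x_i^k-\gamma_{k,i}\big(F_i(\hat x^{k,i})+\varepsilon_{k,i}x_i^k+w_i^k\big)\big]. \tag{2}$$

If all users are always active and there are no delays, this is the Tikhonov method of [1].

Let $\{\mathcal F_k\}$ be a filtration. The point $x^0\in K$ is $\mathcal F_0$-measurable and square integrable, and $w^k$ is $\mathcal F_{k+1}$-measurable. The *schedule* $(I_k,\tau_{ij}(k))$ is $\mathcal F_k$-measurable. It may therefore depend on the problem, the parameters and the entire past.

**Assumption 1.**

*(a) Each $K_i$ is a closed convex subset of a Euclidean space, and $\mathrm{SOL}(K,F)\ne\emptyset$.*

*(b) $F$ is monotone and $L$-Lipschitz on $K$.*

*(c) Almost surely, $\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\sigma^2(1+\max_{l\le k}\|x^l\|^2)$.*

A *frame sequence* is a deterministic sequence of integers $0=m_0<m_1<\cdots$, with $m_{-1}=0$. Frame $t$ consists of the iterations $m_t\le k<m_{t+1}$. A schedule *respects* frame $t$ if every user is active at least once in it and $\tau_{ij}(k)\ge m_{t-1}$ throughout it.

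**Assumption 2.** *There is a frame sequence with $m_{t+1}-m_t\le t^{o(1)}$ such that, almost surely, the schedule respects all but finitely many frames.*

The users need not know the frames. Bounded frame lengths cover the partial asynchronism of [6]. Independent activation with unknown positive probabilities and bounded delays is also covered: take frames of length $\lceil\ln^2(t+2)\rceil$ and apply the Borel-Cantelli lemma.

We use the following form of the Robbins-Siegmund theorem [17].

**Lemma 1.** *Let $W_t,A_t,B_t$ be nonnegative and adapted to $\{\mathcal G_t\}$. Suppose that $\mathbb E[W_{t+1}\mid\mathcal G_t]\le W_t-A_t+B_t$ and $\sum_tB_t<\infty$ a.s. Then, almost surely, $W_t$ converges and $\sum_tA_t<\infty$.*

## III. Asynchronous Iterative Tikhonov Schemes

We first study the points that the users track, and then estimate the effect of one frame. Recall that a variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [18, Thm. 2.3.3].

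### A. Tikhonov Sequence and Partial Equilibria

Let $D_k$ be the diagonal matrix that multiplies block $i$ by $\varepsilon_{k,i}$. Let $y^k$ solve (1) with $F+D_k$ in place of $F$. The next lemma is a variant of [1, Lemma 3].

**Lemma 2.** *Let Assumption 1(a)-(b) hold.*

*(a) We have $\|y^k\|^2\le(\varepsilon_{k,\max}/\varepsilon_{k,\min})\|x^*\|^2$ and $\operatorname{res}(y^k)\le\varepsilon_{k,\max}\|x^*\|$.*

*(b) If $\varepsilon_{k,\max}\to0$ and $\varepsilon_{k,i}/\varepsilon_{k,1}\to c_i\in(0,\infty)$ for all $i$, then $y^k$ converges to the minimizer of $\sum_ic_i\|x_i\|^2$ over $\mathrm{SOL}(K,F)$.*

*Proof:* Let $p\in\mathrm{SOL}(K,F)$. Adding the inequalities that define $p$ and $y^k$ and using monotonicity gives $\langle D_ky^k,p-y^k\rangle\ge0$. By the Cauchy-Schwarz inequality,

$$\langle D_ky^k,y^k\rangle\le\langle D_kp,p\rangle. \tag{3}$$

Taking $p=x^*$ gives the first bound. Since $y^k=\Pi_K[y^k-F(y^k)-D_ky^k]$, we have

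$$\operatorname{res}(y^k)^2\le\|D_ky^k\|^2\le\varepsilon_{k,\max}\langle D_ky^k,y^k\rangle,$$

which gives the second.

In case (b), part (a) shows that $\{y^k\}$ is bounded and that its accumulation points are solutions. Dividing (3) by $\varepsilon_{k,1}$ and passing to the limit identifies each of them as the stated minimizer. ■

Now let $G=F+D$, where $D$ is diagonal with entries in $[\mu,1]$ and $\mu>0$. Put $\bar L=L+1$. For $u\in K$ and $1\le i\le N+1$, the *partial equilibrium* $z^i=z^i(u,D)$ is the unique point of $K$ satisfying

$$z^i_j=u_j\quad(j<i),\qquad \langle G_j(z^i),v-z^i_j\rangle\ge0\quad(v\in K_j,\ j\ge i).$$

Thus $z^1$ is the regularized solution and $z^{N+1}=u$. For $i\le N$, define

$$\Delta_i=\|z^{i+1}-z^i\|,\qquad h_i(v)=\langle G_i(z^i),v-z^i_i\rangle.$$

The function $h_i$ is affine, and it is nonnegative on $K_i$.

**Lemma 3.** *Let Assumption 1(a)-(b) hold. Let primes refer to a second pair $(u',D')$ with the same bound $\mu$, and write $z=z^i(u,D)$ and $z'=z^i(u',D')$. Then:*

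*(a) $\langle G_i(z^{i+1})-G_i(z^i),u_i-z^i_i\rangle\ge\mu\Delta_i^2$, and $\|u_i-z^i_i\|\le\Delta_i\le(\bar L/\mu)\|u_i-z^i_i\|$.*

*(b) $\mu\|z'-z\|\le\bar L\sum_{j<i}\|u_j'-u_j\|+\|D'-D\|\,\|z\|$.*

*(c) $h_i'(v)-h_i(v)\le\|G'(z')-G(z)\|\,\|v-z_i'\|$ for all $v\in K_i$.*

*Proof:* (a) Strong monotonicity gives $\langle G(z^{i+1})-G(z^i),z^{i+1}-z^i\rangle\ge\mu\Delta_i^2$. The blocks $j<i$ contribute zero. The blocks $j>i$ contribute nonpositive amounts, because both points satisfy the variational inequality there. Since $z^{i+1}_i=u_i$, the first claim follows. The second follows from the first and the Lipschitz bound.

(b) For $j\ge i$ we have $\langle G_j'(z')-G_j(z),z_j'-z_j\rangle\le0$. Hence

$$\begin{aligned}\mu\|z'-z\|^2&\le\langle G'(z')-G'(z),z'-z\rangle\\&\le\sum_{j<i}\langle G_j'(z')-G_j'(z),u_j'-u_j\rangle+\sum_{j\ge i}\langle G_j(z)-G_j'(z),z_j'-z_j\rangle.\end{aligned}$$

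Now apply the Cauchy-Schwarz inequality.

(c) The difference equals $\langle G_i'(z')-G_i(z),v-z_i'\rangle-h_i(z_i')$, and $h_i(z_i')\ge0$. ■

### B. The Effect of One Frame

For the analysis, we number the users from slowest to fastest.

**Assumption 3.**

*(a) $\alpha_i(n)=n^{-a_i+o(1)}$, where $1>a_1>\dots>a_N>1/2$.*

*(b) $\varepsilon_i(n)\to0$, $\varepsilon_i(n)=n^{-b+o(1)}$ and $|\varepsilon_i(n+1)-\varepsilon_i(n)|\le n^{-1-b+o(1)}$, where*

$$0\le b<\bar b:=\min\Big\{\frac{1-a_1}{7},\ \frac{2a_N-1}{6},\ \min_{i<N}\frac{a_i-a_{i+1}}{4}\Big\}.$$

To prove almost-sure statements, we may assume that the schedule respects every frame $t\ge T$, for a deterministic $T$. To see this, fix $T$. At the first iteration that would violate such a frame, switch permanently to synchronous updates without delay or noise. This iteration is a stopping time, so Assumption 1 is preserved. The modified process equals the original one with probability tending to one as $T\to\infty$. We make this reduction in Lemma 4 and in the proof of Proposition 1.

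For $m_t\le k\le m_{t+1}$ we then have $t-T\le n_i(k)\le m_{t+1}+1$. Both $k$ and $n_i(k)$ are therefore $t^{1+o(1)}$, and

$$\varepsilon_{k,i}=t^{-b+o(1)},\qquad\|D_k-D_{m_t}\|\le t^{-1-b+o(1)}. \tag{4}$$

Write $X^t=x^{m_t}$, $G^t=F+D_{m_t}$, $\mathcal G_t=\mathcal F_{m_t}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$. Set

$$R_t=1+\max_{l\le m_t}(\|x^l\|+\|y^l\|),\qquad \ell_t=\sum_{k=m_t}^{m_{t+1}-1}\|x^{k+1}-x^k\|,\qquad s_{t,i}=\mathbb E_t\sum_{k=m_t}^{m_{t+1}-1}\gamma_{k,i}.$$

Each user makes between one and $t^{o(1)}$ updates in frame $t\ge T$. Thus $s_{t,i}=t^{-a_i+o(1)}$, with deterministic upper and lower bounds.

**Lemma 4.** *Let Assumptions 1-3 hold, with the reduction above. For all large $t$:*

*(a) $\mathbb E_t\ell_t^2\le t^{-2a_N+o(1)}R_t^2$.*

*(b) There is a $\mathcal G_t$-measurable $Z_t\ge1$ with $\mathbb EZ_t\le t^{o(1)}$ such that, for every $\mathcal G_t$-measurable $v\in K_i$,*

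$$\mathbb E_t\|X_i^{t+1}-v\|^2\le\|X_i^t-v\|^2-2s_{t,i}\langle G_i^t(X^t),X_i^t-v\rangle+\delta_{t,i}(R_t^2+\|v\|^2), \tag{5}$$

*where $\delta_{t,i}=t^{-a_i-a_N+o(1)}Z_t$.*

*Proof:* (a) Let $\bar\gamma=t^{-a_N+o(1)}$ be a deterministic bound on all steplengths in the frame. Put

$$P_k=R_t+\sum_{m_t\le l<k}\|x^{l+1}-x^l\|,$$

so that $1+\max_{l\le k}\|x^l\|\le P_k$. Assumption 1 and nonexpansiveness of the projection give $\mathbb E[\|x^{k+1}-x^k\|^2\mid\mathcal F_k]\le C\bar\gamma^2P_k^2$. By Minkowski's inequality,

$$(\mathbb E_tP_{k+1}^2)^{1/2}\le(1+C\bar\gamma)(\mathbb E_tP_k^2)^{1/2}.$$

Since $\bar\gamma(m_{t+1}-m_t)\to0$, we get $\mathbb E_tP_k^2\le4R_t^2$ throughout the frame. A second use of Minkowski's inequality gives (a).

(b) With $f^k=F_i(\hat x^{k,i})+\varepsilon_{k,i}x_i^k$, we have

$$\|x_i^{k+1}-v\|^2\le\|x_i^k-v\|^2-2\gamma_{k,i}\langle f^k+w_i^k,x_i^k-v\rangle+\gamma_{k,i}^2\|f^k+w_i^k\|^2.$$

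Sum over the frame and apply $\mathbb E_t$. The terms linear in $w_i^k$ vanish, because $\gamma_{k,i}$ is $\mathcal F_k$-measurable. The last terms contribute at most $t^{-2a_i+o(1)}R_t^2$.

We have $\|\hat x^{k,i}-X^t\|\le\sqrt N(\ell_{t-1}+\ell_t)$ and $\|x^k-X^t\|\le\ell_t$. Together with (4), these bounds give

$$\big|\langle f^k,x_i^k-v\rangle-\langle G_i^t(X^t),X_i^t-v\rangle\big|\le C\big(\ell_{t-1}+\ell_t+t^{-1+o(1)}R_t\big)\big(R_t+\|v\|+\ell_t\big).$$

Put $Z_t=1+t^{a_N}\ell_{t-1}/R_{t-1}$. By (a) and the Cauchy-Schwarz inequality, the right side has conditional mean at most $t^{-a_N+o(1)}Z_t(R_t^2+\|v\|^2)$. Multiplying by the deterministic bound $\sum_k\gamma_{k,i}\le t^{-a_i+o(1)}$ gives (5). Part (a) also gives $\mathbb EZ_t\le t^{o(1)}$. ■

### C. Almost Sure Convergence

The main result follows.

**Proposition 1.** *Let Assumptions 1-3 hold, and let $\{x^k\}$ be generated by (2). Then, for every $\beta<\bar b$,*

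$$\|x^k-y^k\|=o(k^{-\beta})\qquad\text{almost surely}.$$

*Proof:* Fix $\beta\in(b,\bar b)$. All estimates below hold for $t\ge t_0$, where $t_0$ is deterministic and large. Let $\mu=t^{-b+o(1)}$ be a deterministic lower bound on all $\varepsilon_{k,i}$ with $m_t\le k\le m_{t+1}$. Define

$$\nu=t^{-\beta},\qquad\theta_i=t^{-\beta-(a_i-a_N)/2},\qquad r_i=\frac{s_i}{\theta_i+s_i}.$$

We suppress the index $t$ and mark time $t+1$ by a superscript $+$. For large $t$,

$$s_i\le\theta_i\le\nu\le\mu\le1,\qquad \nu/\mu\to0,\qquad s_i/2\le r_i\theta_i=s_i(1-r_i)\le s_i. \tag{6}$$

*Step 1: The Lyapunov function.* Define a smoothed trajectory, used only in the analysis, by

$$u^{t_0}=X^{t_0},\qquad u_i^+=u_i+r_i(X_i-u_i).$$

Both $u$ and $u^+$ lie in $K$, are $\mathcal G_t$-measurable, and have norm at most $\sqrt NR$.

Let $z^i$, $\Delta_i$ and $h_i$ correspond to the pair $(u,D_{m_t})$. Since $z^i(y^{m_t},D_{m_t})=y^{m_t}$, Lemma 3(b) gives $\|z^i\|\le CR/\mu$. Define $V=\sum_iU_i$, where

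$$U_i=\|X_i-z^i_i\|^2+\frac{\nu}{\theta_i}\|X_i-u_i\|^2+2(\nu+\theta_i)h_i(u_i).$$

We also use

$$\psi_i=\frac{\|X_i-u_i\|}{\theta_i},\qquad\rho_i=\|X-u\|+\sum_{j>i}\Delta_j,\qquad H_i=\mu\Delta_i^2+\nu\psi_i^2+h_i(u_i).$$

We have $\|X_i-z^i_i\|\le\Delta_i+\theta_i\psi_i$ and $\|X-y^{m_t}\|\le\|X-u\|+\sum_i\Delta_i$. Hence (6) and Lemma 3(a) yield

$$U_i\le4H_i/\nu,\qquad\|X-y^{m_t}\|^2\le CV/\mu^2. \tag{7}$$

*Step 2: Descent with $z^i$ and $h_i$ held fixed.* Put $e=X_i-z^i_i$ and $q=G_i(X)-G_i(z^i)$. Since $\|X-z^{i+1}\|\le\rho_i$, we have $\|e\|\le\Delta_i+\rho_i$ and $\|q\|\le\bar L(\Delta_i+\rho_i)$. By Lemma 3(a),

$$\begin{aligned}\langle q,e\rangle&=\langle G_i(z^{i+1})-G_i(z^i),(u_i-z^i_i)+(X_i-u_i)\rangle+\langle G_i(X)-G_i(z^{i+1}),e\rangle\\&\ge\mu\Delta_i^2-2\bar L\Delta_i\rho_i-\bar L\rho_i^2\ \ge\ \tfrac12\mu\Delta_i^2-C\rho_i^2/\mu.\end{aligned}$$

Since $\langle G_i(X),e\rangle=\langle q,e\rangle+h_i(X_i)$, inequality (5) with $v=z^i_i$ gives

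$$\mathbb E_t\|X_i^+-z^i_i\|^2\le\|e\|^2-s_i\mu\Delta_i^2-2s_ih_i(X_i)+\frac{Cs_i\rho_i^2}{\mu}+\frac{C\delta_iR^2}{\mu^2}. \tag{8}$$

Next take $v=u_i^+$ in (5) and divide by $\theta_i$. Here $X_i-u_i^+=(1-r_i)(X_i-u_i)$. Because $h_i$ is affine, (6) gives

$$\frac{s_i}{\theta_i}\langle G_i(X),X_i-u_i^+\rangle=r_i\langle q,X_i-u_i\rangle+h_i(u_i^+)-h_i(u_i).$$

Using $(1-r_i)^2\le1-r_i$ and $2\|q\|\psi_i\le\psi_i^2/2+2\|q\|^2$, we obtain

$$\frac{\mathbb E_t\|X_i^+-u_i^+\|^2}{\theta_i}+2h_i(u_i^+)\le\frac{\|X_i-u_i\|^2}{\theta_i}+2h_i(u_i)-\frac{s_i\psi_i^2}{4}+2s_i\|q\|^2+\frac{C\delta_iR^2}{\theta_i}. \tag{9}$$

Also, by (6) and $h_i\ge0$,

$$2\theta_i\big(h_i(u_i^+)-h_i(u_i)\big)=2r_i\theta_i\big(h_i(X_i)-h_i(u_i)\big)\le2s_ih_i(X_i)-s_ih_i(u_i). \tag{10}$$

*Step 3: Motion of $z^i$ and $h_i$.* We have $\|u_j^+-u_j\|\le s_j\psi_j$. By (4), $\|D_{m_{t+1}}-D_{m_t}\|\,\|z^i\|\le t^{-1+o(1)}R$. Lemma 3(b) therefore bounds both $\|(z^i)^+-z^i\|$ and $\|G^+((z^i)^+)-G(z^i)\|$ by $CM_i$, where

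$$M_i=\frac1\mu\Big(\sum_{j<i}s_j\psi_j+t^{-1+o(1)}R\Big)$$

is $\mathcal G_t$-measurable.

Evaluate the expression for $U_i$ at $(X^+,u^+)$, and then replace $z^i$ and $h_i$ by their values at time $t+1$. By Lemma 3(c) and $\|u_i^+-z^i_i\|\le\Delta_i+\rho_i$, this replacement adds at most

$$CM_i\big(\|X_i^+-z^i_i\|+\Delta_i+\rho_i+M_i\big)\le s_i\nu\big(\|X_i^+-z^i_i\|^2+(\Delta_i+\rho_i)^2\big)+\frac{CM_i^2}{s_i\nu}. \tag{11}$$

By (8) and $s_i\le\mu$, we have $\mathbb E_t\|X_i^+-z^i_i\|^2\le C(\Delta_i+\rho_i)^2+C\delta_iR^2/\mu^2$. Finally, updating the coefficients $\nu/\theta_i$ and $\nu+\theta_i$ multiplies the expression by at most $1+C/t$.

Add (8), $\nu$ times (9), (10), and the conditional mean of (11). The terms in $h_i(X_i)$ cancel. The terms $Cs_i\nu\Delta_i^2$ are absorbed, because $\nu/\mu\to0$. The result is

$$\frac{\mathbb E_tU_i^+}{1+C/t}\le U_i-\frac{s_iH_i}{4}+\frac{Cs_i\rho_i^2}{\mu}+\frac{CM_i^2}{s_i\nu}+C\delta_iR^2\Big(\frac1{\mu^2}+\frac\nu{\theta_i}\Big). \tag{12}$$

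*Step 4: The coupling terms.* We have $\rho_i^2\le C\sum_j\theta_j^2\psi_j^2+C\sum_{j>i}\Delta_j^2$. Expanding $\rho_i^2$ and $M_i^2$ in (12) produces three kinds of coupling terms:

$$\begin{aligned}\frac{s_i\Delta_j^2}{\mu}&\le t^{-(a_i-a_j)+2b+o(1)}\,s_jH_j&&(j>i),\\ \frac{s_i\theta_j^2\psi_j^2}{\mu}&\le t^{-(a_i-a_N)-(\beta-b)+o(1)}\,s_jH_j&&(\text{all }j),\\ \frac{s_j^2\psi_j^2}{s_i\nu\mu^2}&\le t^{-(a_j-a_i)+2\beta+2b+o(1)}\,s_jH_j&&(j<i).\end{aligned}$$

All three exponents are negative, since $b<\beta<\bar b$. After summing (12) over $i$, these terms therefore total at most $\frac18\sum_js_jH_j$ for large $t$.

By (7), $\frac18\sum_js_jH_j\ge t^{-a_1-\beta+o(1)}V$. Moreover, $\delta_i\nu/\theta_i\le t^{-2a_N+o(1)}Z_t$. Consequently,

$$\frac{\mathbb E_tV_{t+1}}{1+C/t}\le\big(1-t^{-a_1-\beta+o(1)}\big)V_t+CR_t^2Z_t\big(t^{-2+a_1+3\beta}+t^{-2a_N+2\beta}\big).$$

*Step 5: Convergence.* Let $W_t=t^{4\beta}V_t/R_t^2$. Since $R_{t+1}\ge R_t$ and $a_1+\beta<1$,

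$$\mathbb E_tW_{t+1}\le(1-1/t)W_t+CZ_t\big(t^{-2+a_1+7\beta}+t^{-2a_N+6\beta}\big).$$

Both exponents are below $-1$, and $\mathbb EZ_t\le t^{o(1)}$. The last term is thus summable a.s. By Lemma 1, $W_t$ converges and $\sum_tW_t/t<\infty$, so $W_t\to0$. Then (7) gives $\|X^t-y^{m_t}\|=o(t^{-\beta}R_t)$ a.s.

Lemma 4(a) gives $\sum_tt^{2\beta}\,\mathbb E[\ell_t^2/R_t^2]<\infty$, so $\ell_t=o(t^{-\beta}R_t)$ a.s. Within the frame, Lemma 3(b) with $i=1$ and (4) give $\|y^k-y^{m_t}\|\le t^{-1+o(1)}R_t$. Therefore

$$\max_{m_t\le k\le m_{t+1}}\|x^k-y^k\|=o(t^{-\beta}R_t)\qquad\text{a.s.} \tag{13}$$

It remains to bound $R_t$. By Lemma 2(a) and (4), $Q_t:=1+\max_{l\le m_t}\|y^l\|\le t^{o(1)}$. From some random time $t_1$ on, the left side of (13) is at most $R_t/2$. Hence $R_t\le R_{t_1}+2Q_t+R_t/2$ for $t\ge t_1$, and so $R_t=O(Q_t)$.

Since $k=t^{1+o(1)}$ in frame $t$, (13) proves the claim for every exponent below $\beta$. As $\beta\in(b,\bar b)$ was arbitrary, the proof is complete. ■

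The function $\operatorname{res}$ is $(2+L)$-Lipschitz on $K$ and vanishes exactly on $\mathrm{SOL}(K,F)$. Proposition 1 and Lemma 2 thus give the following.

**Proposition 2.** *Under Assumptions 1-3, the following hold almost surely.*

*(a) For every $\beta<\bar b$, $\operatorname{res}(x^k)\le\varepsilon_{k,\max}\|x^*\|+o(k^{-\beta})$. In particular, every accumulation point of $\{x^k\}$ solves (1).*

*(b) If $\varepsilon_{k,i}/\varepsilon_{k,1}\to c_i\in(0,\infty)$ for all $i$, then $x^k$ converges to the minimizer of $\sum_ic_i\|x_i\|^2$ over $\mathrm{SOL}(K,F)$.*

*Remark.* Users who are always activated together may share an exponent if $\alpha_i(n)/\alpha_j(n)=1+O(1/n)$, as in [1, Lemma 4]. Their values $s_{t,i}$ then differ by at most $t^{-a_i-1+o(1)}$, so adding their inequalities gives (5) for the merged block. The rest of the proof is unchanged, with $\bar b$ computed from the exponents of the merged blocks.

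Two concrete parameter choices follow.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\alpha_i(n)=n^{-a_i}$.*

*(a) If the $a_i\in(1/2,1)$ are distinct and $\varepsilon_i(n)=1/\ln(n+2)$, then $x^k\to x^*$ a.s.*

*(b) Suppose that the frame lengths are bounded, and take*

$$a_i=\frac12+\frac{3+4(N-i)}{8N+12},\qquad\varepsilon_i(n)=n^{-b},\qquad0<b<\frac1{8N+12}.$$

*Then, almost surely, $\{x^k\}$ is bounded and $\operatorname{res}(x^k)=O(k^{-b})$.*

*Proof:* In (a), Assumption 3 holds with $b=0$ after relabelling. Since $\ln n_i(k)/\ln k\to1$, Proposition 2(b) applies with $c_i=1$.

In (b), we have $\bar b=1/(8N+12)$ and $\liminf_k n_i(k)/k>0$. The claims follow from Lemma 2(a) and Propositions 1 and 2(a). ■

In (a), each user may draw $a_i$ uniformly from $(1/2,1)$ before the run. No user needs to know $N$, $L$, $\sigma$, the schedule or the other exponents. In (b), the users need $N$, $b$ and distinct labels, but still no common clock.

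## IV. Arbitrarily Slow Schedules

The growth restriction in Assumption 2 can be removed if a frame sequence is known beforehand.

**Proposition 3.** *Let Assumption 1 hold, and let $\{m_t\}$ be any frame sequence. Set $t_0=0$ and $t_{j+1}=m_{t_j}+1$. Let each user update only at its own activations numbered $t_1,t_2,\dots$, using the parameters of Corollary 1(a) indexed by the number of these updates. Then $x^k\to x^*$ a.s. for every schedule that respects all the frames.*

*Proof:* Put $T_j=m_{t_j}$. A user is activated at most $T_j<t_{j+1}$ times before iteration $T_j$, and at least $t_{j+1}$ times before iteration $T_{j+1}$. It therefore updates exactly once in $[T_j,T_{j+1})$. For $j\ge1$, it uses information no older than $T_{j-1}$.

List the iterations in this interval at which some user updates. Pad the list to length $N$ with idle, noise-free steps at time $T_{j+1}$. The listed times are bounded stopping times, so the reindexed process satisfies Assumption 1(c). It has the form (2) and respects frames of length $N$. Corollary 1(a) applies, and the iterates are constant between updates. ■

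Some restriction on the schedule is unavoidable. A *local protocol* consists of a random seed $\zeta$, which the users may share, and measurable maps $A_{i,n}$. After $n$ activations with feedback values $g_1,\dots,g_n$, user $i$ plays $A_{i,n}(\zeta,g_1,\dots,g_n)\in K_i$.

**Proposition 4.** *Let $N=2$ and $K=[-1,1]^2$. Let the feedback be $F_i(x^k)$ plus independent standard normal noise. For every local protocol, there are an affine monotone $F$ and a deterministic schedule, activating both users infinitely often, such that $\operatorname{dist}(x^k,\mathrm{SOL}(K,F))$ does not tend to zero in probability.*

*Proof:* Suppose that some protocol converges for all such maps and schedules. For $F\equiv(0,c)$ with $c\ne0$, every solution has $|x_2|=1$. Let $\mathbb Q$ be the law under which $c$ is standard normal and independent of $\zeta$, and the $g_n$ are independent $\mathcal N(c,1)$ given $(c,\zeta)$. By dominated convergence, $|A_{2,n}|\to1$ in $\mathbb Q$-probability.

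Now draw $\vartheta$ uniformly from $(-1,1)$, independently of the seed and the noise, and let $F(x)=(x_2,\vartheta-x_1)$. For any $x\in K$, the affine function $v\mapsto\langle F(x),v-x\rangle$ vanishes at the interior point $(\vartheta,0)$. It is therefore nonnegative on $K$ only if $F(x)=0$. So $(\vartheta,0)$ is the only solution.

Fix a finite initial schedule, in which user 2 is activated $p$ times, and afterwards activate user 2 alone. Its later feedback is conditionally independent $\mathcal N(c,1)$, where $c=\vartheta-x_1$ and $x_1$ is the frozen action of user 1.

Given $\zeta$, the variable $\vartheta$ and all the initial feedback values have a joint Lebesgue density. The action $x_1$ is a function of $\zeta$ and of those feedback values, so replacing $\vartheta$ by $c$ is a measure-preserving shear. Hence the law of $(c,\zeta,g_1,\dots,g_p)$, where $g_n$ is the feedback of user 2, is absolutely continuous with respect to its law under $\mathbb Q$.

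The conditional law of $(g_n)_{n>p}$ is the same as under $\mathbb Q$. The law of the whole sequence is thus absolutely continuous with respect to $\mathbb Q$, and $|x_2^k|\to1$ in probability.

We build the schedule in stages. At stage $j$, activate user 1 once. Then activate user 2 alone until a deterministic time $k_j$ at which

$$\mathbb P\big(|x_2^{k_j}|<1/2\big)\le2^{-j},$$

using at least one activation. By the Borel-Cantelli lemma and Fubini's theorem, there is a value of $\vartheta$ for which, almost surely, $|x_2^{k_j}|\ge1/2$ for all large $j$. This contradicts convergence to $(\vartheta,0)$. ■

## V. Case Study: A Bilinear Game

Assumption 3 asks the steplength exponents to differ by more than $4b$. The game $\min_{x_1}\max_{x_2}\Lambda x_1x_2$ shows that a difference of $2b$ is not enough. The mechanism is parametric resonance.

**Proposition 5.** *Let $N=2$ and $\alpha_i(n)=(n+\eta_i)^{-a_i}$, with $\eta_i\ge0$ and $0<a_2\le a_1<1$. Let $0<\varepsilon_i(n)\le n^{-b}$, with $b\ge0$ and $a_1-a_2\le2b$. Take $K=\mathbb R^2$ and $F(x)=\Lambda(x_2,-x_1)$, without noise or delay. If $\Lambda$ is large enough, then for every $x^0\ne0$ there is a deterministic schedule respecting the frames $m_t=2t$ for which $\|x^k\|\to\infty$.*

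*Proof:* Activate both users at every iteration before a large time $2t_0$. Each such step is linear, with determinant

$$(1-\gamma_{k,1}\varepsilon_{k,1})(1-\gamma_{k,2}\varepsilon_{k,2})+\Lambda^2\gamma_{k,1}\gamma_{k,2}>0.$$

Hence $x^{2t_0}\ne0$.

For $t\ge t_0$, activate both users at iteration $2t$. At iteration $2t+1$, activate only user 2 if $x_1^{2t}x_2^{2t}\ge0$, and only user 1 otherwise. Let $c_i\in\{1,2\}$ be the number of updates of user $i$ in frame $t$.

Put $p_i=\alpha_i(n_i(2t))$, which is of exact order $t^{-a_i}$. Define

$$\omega_t=\Lambda\sqrt{p_1p_2},\qquad\xi^t=\big(x_1^{2t}/\sqrt{p_1},\ x_2^{2t}/\sqrt{p_2}\big).$$

Each $p_i$ changes by a factor $1+O(1/t)$ in a frame. Composing the two steps therefore gives, once $\omega_t\le1$,

$$\xi^{t+1}=\xi^t+\omega_t(-c_1\xi_2^t,\ c_2\xi_1^t)+d^t,\qquad\|d^t\|\le C\big(\omega_t^2+t^{-a_2-b}+t^{-1}\big)\|\xi^t\|,$$

with $C$ independent of $\Lambda$. The hypotheses imply $t^{-a_2-b}\le C\omega_t/\Lambda$ and $t^{-1}=o(\omega_t)$. Given a small $\delta>0$, we can thus choose $\Lambda$ and then $t_0$ so that $\omega_t\le\delta$ and $\|d^t\|\le\delta\omega_t\|\xi^t\|$ for $t\ge t_0$.

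Let $\varphi_t$ be the cumulative polar angle of $\xi^t$. Identify $\mathbb R^2$ with $\mathbb C$ and take the logarithm of $\xi^{t+1}/\xi^t$. This gives

$$\begin{aligned}\ln\|\xi^{t+1}\|-\ln\|\xi^t\|&=\omega_t\big((c_2-c_1)\sin\varphi_t\cos\varphi_t+O(\delta)\big),\\ \varphi_{t+1}-\varphi_t&=\omega_t\big(c_1\sin^2\varphi_t+c_2\cos^2\varphi_t+O(\delta)\big),\end{aligned}$$

with absolute implied constants. The schedule makes $(c_2-c_1)\sin\varphi_t\cos\varphi_t=|\sin\varphi_t\cos\varphi_t|$. The angle increment lies in $[\omega_t/2,3\omega_t]$. Hence

$$\ln\|\xi^{t+1}\|-\ln\|\xi^t\|\ge\int_{\varphi_t}^{\varphi_{t+1}}\Big(\tfrac13|\sin\varphi\cos\varphi|-C\delta\Big)\,d\varphi.$$

For small $\delta$, the integrand has a positive mean over a period. So $\ln\|\xi^t\|$ grows at least like a positive multiple of $\sum_{s\le t}\omega_s$, which is of order $t^{1-(a_1+a_2)/2}$. The factors $\sqrt{p_i}$ decay only polynomially, so $\|x^{2t}\|\to\infty$. Finally, $x^{2t+1}=(I+o(1))x^{2t}$. ■

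In particular, the parameters of [1, Lemma 4] with nonnegative offsets can diverge when run on private counters.

**Corollary 2.** *Let $N\ge2$ and $\alpha_i(n)=n^{-a_i}$ with $a_i\in(1/2,1)$.*

*(a) With $\varepsilon_i(n)=1/\ln(n+2)$, method (2) converges a.s. to $x^*$ for all problems and schedules satisfying Assumptions 1 and 2 if and only if the $a_i$ are pairwise distinct.*

*(b) Call $c$ attainable if some choice of the $a_i$ and of $\varepsilon_i(n)=n^{-b}$, $b>0$, gives $\operatorname{res}(x^k)=O(k^{-c})$ a.s. for all such problems and all such schedules with bounded frame lengths. The supremum $c_N^*$ of the attainable values satisfies*

$$\frac1{8N+12}\le c_N^*\le\frac1{4N-4}.$$

*Proof:* Proposition 5 applies to any two of the $N$ users: give the others the set $\{0\}$ and keep them always active. With $b=0$, this proves necessity in (a). Sufficiency in (a) and the lower bound in (b) are Corollary 1.

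For the upper bound, note that two of the exponents differ by less than $1/(2N-2)$. If $b\ge1/(4N-4)$, Proposition 5 gives a run with $\operatorname{res}(x^k)=\Lambda\|x^k\|\to\infty$.

It remains to show that a given $b$ attains no $c>b$. Take $K_1=\mathbb R$ and $F_1(x)=x_1-1$, and let $K_j=\{0\}$ and $F_j=0$ for $j>1$. Use synchronous updates without noise. If $\operatorname{res}(x^k)=|x_1^k-1|$ were $o(k^{-b})$, then (2) would give

$$x_1^{k+1}-x_1^k=-(1+o(1))k^{-a_1-b}.$$

Then $|x_1^{2k}-x_1^k|$ would be of order $k^{1-a_1-b}$, which is not $o(k^{-b})$. This is a contradiction. ■

## VI. Concluding Remarks

For monotone Lipschitz problems, the iterative Tikhonov method does not need a common clock or nearly equal steplengths. With logarithmic regularization and subpolynomial idle times and delays, distinctness of the steplength exponents in $(1/2,1)$ is exactly the condition for guaranteed almost-sure convergence to the least-norm solution.

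Two questions remain open. We have not closed the gap between the separation $2b$, which fails, and separations above $4b$, which suffice under the other conditions of Assumption 3. Also, the upper bound in Corollary 2(b) concerns only method (2) with power-law parameters. We do not know whether another local protocol attains a residual exponent independent of $N$.
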